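# How Often May ALADIN Update Its Hessians?

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how often the Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) can replace its scaling matrices by exact Hessians without losing global convergence. We consider the full-step method for problems with linearly independent affine coupling constraints and twice continuously differentiable, strongly convex objectives of condition number $\kappa$. Updating in every iteration converges on all such problems if and only if $\kappa\le 3+2\sqrt2$. For periodic updates and unrestricted dimension, the critical period that separates guaranteed convergence from possible divergence is $\frac{\kappa}{4}\ln\kappa+\mathbf O(\kappa)$. An update schedule that is fixed in advance works for all $\kappa$ if and only if its lower density is zero. Finally, for $\kappa>3+2\sqrt2$, the known merit function safeguard with decrease tolerance $\hat\epsilon$ can need more than $1/(4\hat\epsilon)$ iterations to halve the squared error, on a problem that depends on $\hat\epsilon$.

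## 1 Introduction

ALADIN [11] alternates between decoupled proximal problems and a coupled quadratic program. Houska, Kouzoupis, Jiang, and Diehl [12] established two properties of its convex variant. With constant scaling matrices, it converges globally without a line search. With exact Hessians in every iteration, it converges locally at a quadratic rate. To combine these properties, they proposed to keep all steps and to restrict only the frequency of the matrix updates, by means of a merit function. Their analysis does not say whether a restriction is necessary, or how severe it has to be.

Later global results for the consensus form of ALADIN use constant matrices [4] or, in recent work of Du, Wu, Johansson, and Rikos [5], a sufficient decrease test that admits finitely many updates. With constant matrices, ALADIN is a form of Peaceman–Rachford splitting [14], whose linear rate in a fixed metric is well understood [7]. For varying parameters, the splitting literature provides sufficient conditions for convergence. Examples are summable changes of the penalty parameter [8, 15] and the conditions for nonstationary alternating direction iterations in [1, 16].

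Reusing a Hessian for several steps is a classical way to save work in Newton's method [3, 17]. For ALADIN, it also affects stability. In the language of switched systems, the time between updates is a dwell time. The standard dwell time argument [10] weighs the possible growth of a Lyapunov function at a switch against its decay between switches. Here it suggests waiting for about $\frac\kappa4\ln\kappa$ iterations. This estimate assumes that the largest growth and the slowest decay occur along the same trajectory, so one might expect it to be very conservative.

The main purpose of this paper is to show that the estimate is attained, including its logarithm and its leading constant, even when the matrices are the exact Hessians of a fixed smooth problem. We are not aware of an earlier lower bound on the update period of ALADIN.

### 1.1 Contribution

Section 2 introduces the algorithm and the class $\mathcal P_\kappa$ of smooth, strongly convex problems with condition number $\kappa>1$. The results are expressed through the constants

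$$\rho=\frac{\kappa-1}{\kappa+1},\qquad K=\frac{\kappa+1}{2\sqrt\kappa},\qquad \beta_m=K\rho^m. \tag{1}$$

Section 3 shows that updating every $m$ iterations gives global convergence on $\mathcal P_\kappa$ if $\beta_m\le1$. This is a dwell time argument, with a Lyapunov function that does not depend on the scaling matrices. We also show that random updates with mean spacing $\kappa/4$ suffice for almost sure convergence when $\kappa\ge4$.

Section 4 contains the lower bounds. The main result, Theorem 3, constructs a divergent problem with two agents of dimension $4m$ whenever $\beta_m\ge5$. Thus the condition $\beta_m\le 1$ cannot be relaxed by a factor of five for any $\kappa$ and $m$. A simpler example with two scalar agents gives the exact threshold $3+2\sqrt2$ for $m=1$ and characterizes the schedules that work for all $\kappa$.

Section 5 gives the lower bound for the merit function policy of [12].

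### 1.2 Notation

For a positive definite matrix $H$ we write $\|x\|_H^2=x^{\mathsf T}Hx$. Vectors without an agent index are stacked, and the matrices $H$, $S$, and $\Sigma$ are block diagonal with one block per agent, unless stated otherwise. The superscript $k$ counts iterations. The space $\mathbb C^n$ is identified with $\mathbb R^{2n}$, and $0^0=1$. Notice that

$$\beta_1=\frac{\kappa-1}{2\sqrt\kappa},\qquad \frac{\beta_1^2}{1+\beta_1^2}=\rho^2,\qquad\text{and}\qquad \beta_1\le1\iff\kappa\le3+2\sqrt2 .$$

## 2 ALADIN with scheduled updates

We consider problems of the form

$$\min_x\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^N A_ix_i=b\ \mid\ \lambda , \tag{2}$$

where $\lambda$ is the multiplier of the constraint. Problem (2) belongs to $\mathcal P_\kappa$ if $A$ has full row rank, the $f_i$ are twice continuously differentiable, and there are matrices $\Sigma_i\succ0$ with

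$$\Sigma_i\preceq\nabla^2f_i(x_i)\preceq\kappa\Sigma_i\qquad\text{for all }x_i .$$

Its primal-dual solution $(x^*,\lambda^*)$ is then unique. The algorithm below is invariant under linear changes of each agent's variables, so requiring $\Sigma_i=I$ would not change the convergence results.

A *schedule* is an infinite set of integers $\mathcal U=\{0=k_0<k_1<k_2<\dots\}$. Its *lower density* is

$$\delta=\liminf_{n\to\infty}\frac{n}{k_n}\in[0,1].$$

The schedule with *period* $m$ is given by $k_n=nm$. Algorithm 1 is the method of [12], with exact Hessian updates at the times in $\mathcal U$ and without a termination test.

---

**Algorithm 1: ALADIN with update schedule $\mathcal U$**

**Input:** A feasible point $x^0$, a multiplier $\lambda^0$, and matrices $H_i^0\succ0$.

**For** $k=0,1,2,\dots$:

1. Each agent computes
$$y_i^k=\operatorname*{argmin}_{y_i}\ f_i(y_i)+(\lambda^k)^{\mathsf T}A_iy_i+\tfrac12\|y_i-x_i^k\|^2_{H_i^k}.$$
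2. Set $g_i^k=H_i^k(x_i^k-y_i^k)-A_i^{\mathsf T}\lambda^k$, which equals $\nabla f_i(y_i^k)$.
3. Set $H_i^{k+1}=\nabla^2f_i(y_i^k)$ if $k\in\mathcal U$, and $H_i^{k+1}=H_i^k$ otherwise.
4. Let $(x^{k+1},\lambda^{k+1})$ be the primal-dual solution of
$$\min_x\ \tfrac12\|x-y^k\|_{H^{k+1}}^2+(g^k)^{\mathsf T}(x-y^k)\quad\text{s.t.}\quad Ax=b\ \mid\ \lambda^{k+1}.$$

---

We call a schedule *safe for $\mathcal P_\kappa$* if $(y^k,x^k,\lambda^k)\to(x^*,x^*,\lambda^*)$ for all problems in $\mathcal P_\kappa$ and all inputs.

**Remark 1** For any $H^0$, every point $y^0$ can occur as the first iterate. The corresponding initial guess solves the nonsingular system $H^0x^0-A^{\mathsf T}\lambda^0=H^0y^0+\nabla f(y^0)$, $Ax^0=b$. Moreover, $y^0$ depends continuously on $(x^0,\lambda^0)$. We therefore specify starting points by $y^0$. ◇

### 2.1 Error recursion

Define

$$e^k=y^k-x^*,\qquad S^k=\int_0^1\nabla^2f(x^*+te^k)\,\mathrm dt ,$$

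so that $g^k-\nabla f(x^*)=S^ke^k$ and $\Sigma\preceq S^k\preceq\kappa\Sigma$. For $H\succ0$, the subspaces $H\ker A$ and $\operatorname{range}A^{\mathsf T}$ are orthogonal complements with respect to $\|\cdot\|_{H^{-1}}$. Let $R_H$ be the linear map that fixes the first subspace and changes the sign on the second. It is an isometry of $\|\cdot\|_{H^{-1}}$. The next lemma puts the iteration in Peaceman–Rachford form.

**Lemma 1** *For any choice of positive definite matrices in Step 3, the iterates satisfy*

$$(H+S^{k+1})\,e^{k+1}=R_H\,(H-S^k)\,e^k\qquad\text{with }H=H^{k+1}. \tag{3}$$

*Proof.* Put $\xi=x^{k+1}-x^*\in\ker A$ and $\nu=A^{\mathsf T}(\lambda^{k+1}-\lambda^*)$. Subtract $\nabla f(x^*)+A^{\mathsf T}\lambda^*=0$ from the optimality conditions of Step 4 and of the following Step 1. This gives

$$H\xi+\nu=(H-S^k)e^k\qquad\text{and}\qquad H\xi-\nu=(H+S^{k+1})e^{k+1}, \tag{4}$$

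and (3) follows. ◇

### 2.2 From prescribed matrices to exact Hessians

Our examples start from a quadratic problem with $f_i(x_i)=\frac12x_i^{\mathsf T}S_ix_i$ and $b=0$. We prescribe matrices $H^1,H^2,\dots$ with $H^{k+1}=H^k$ for $k\notin\mathcal U$, and call a finite or infinite sequence with

$$(H^{k+1}+S)\,y^{k+1}=R_{H^{k+1}}(H^{k+1}-S)\,y^k \tag{5}$$

a *model orbit*. The following lemma turns the prescribed matrices into exact Hessians. Prescribing derivatives along a trajectory is a familiar device in worst-case constructions, see for example [2].

**Lemma 2** *Let $\kappa'<\kappa$, and consider a model orbit for which $S_i$ and all $H_i^{k+1}$ lie between $\Sigma_i$ and $\kappa'\Sigma_i$. Suppose that for every agent $i$*

1. *the set $Y_i$ of all points $y_i^k$ has no accumulation point, and*
2. *$y_i^k=y_i^l$ with $k,l\in\mathcal U$ implies $H_i^{k+1}=H_i^{l+1}$.*

*Then there is a problem in $\mathcal P_\kappa$ with the same constraint, $C^\infty$ objectives, and solution $(x^*,\lambda^*)=(0,0)$, on which Algorithm 1 generates this orbit. Its objectives have the same values as the quadratics on $Y_i\cup\{0\}$. All starting points near $y^0$ lead to the same iterates $y^1,y^2,\dots$. If the distances between distinct points of each $Y_i$ have a positive lower bound, then the Hessians are Lipschitz continuous.*

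*Proof.* We may assume $\Sigma_i=I$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For a symmetric matrix $E$ and $0<\varepsilon\le1$, put

$$c(x)=\chi(\varepsilon\ln\|x\|),\qquad c(0)=1,\qquad \psi_E(x)=\tfrac12c(x)\,x^{\mathsf T}Ex .$$

The function $\psi_E$ is smooth, equals $\frac12x^{\mathsf T}Ex$ near $0$, and vanishes for $\|x\|\ge1$. The quantities $\|x\|\,\|\nabla c(x)\|$ and $\|x\|^2\|\nabla^2c(x)\|$ are bounded by a constant times $\varepsilon$. The product rule therefore gives

$$\|\nabla^2\psi_E(x)-c(x)E\|\le C\varepsilon\|E\|,$$

where $C$ depends only on $\chi$.

For each distinct point $\eta=y_i^k$ with $k\in\mathcal U$, add to the $i$-th quadratic the term

$$r^2\,\psi_E\big((x_i-\eta)/r\big),\qquad E=H_i^{k+1}-S_i .$$

Here $r$ is the smaller of $1$ and one third of the distance from $\eta$ to the other points of $Y_i\cup\{0\}$. By the two assumptions, these terms are well defined, and their supports are disjoint and locally finite.

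The resulting function $f_i$ has the same values and gradients as the quadratic on $Y_i\cup\{0\}$. Its Hessian equals $H_i^{k+1}$ near $\eta$. Everywhere, its Hessian is within $C\varepsilon\kappa$ of a convex combination of $S_i$ and one of the prescribed matrices. Since $\kappa'<\kappa$, the problem belongs to $\mathcal P_\kappa$ for small $\varepsilon$. Its solution is $(0,0)$ because $\nabla f(0)=0$.

By Lemma 1, the iterate after $y^k$ is the unique solution $y$ of

$$Hy+\nabla f(y)=R_H\big(Hy^k-\nabla f(y^k)\big),\qquad H=H^{k+1}.$$

Hence the orbit is reproduced, by induction. Near $y^0$, both $\nabla^2f(y)=H^1$ and $H^1y-\nabla f(y)$ are constant, so nearby starting points give the same later iterates. Finally, the third derivatives of the added terms are $\mathbf O(1/r)$, which proves the last claim. ◇

### 2.3 Tutorial example

For an angle $\varphi\in(0,\frac\pi2]$, consider two scalar agents with

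$$\min_x\ \tfrac12x_1^2+\tfrac\kappa2x_2^2\quad\text{s.t.}\quad x_1\sin\tfrac\varphi2-x_2\cos\tfrac\varphi2=0 . \tag{6}$$

For every positive multiple $H$ of the identity,

$$R_H=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}.$$

In the coordinates $(u,v)=(y_1,\sqrt\kappa\,y_2)$, recursion (5) becomes

$$(u^+,v^+)=\begin{cases}u\,(\rho\cos\varphi,\ \beta_1\sin\varphi)&\text{if }H=\kappa I,\\[2pt] v\,(-\beta_1\sin\varphi,\ \rho\cos\varphi)&\text{if }H=I.\end{cases} \tag{7}$$

For $\varphi=\frac\pi2$, this is the tutorial problem of [12] with its primal-dual solution moved to the origin. As observed there, each of the constant choices $H=\kappa I$ and $H=I$ solves it in finitely many steps. Alternating between these two best choices, however, gives the orbit

$$(1,0),\quad(0,\beta_1),\quad(-\beta_1^2,0),\quad(0,-\beta_1^3),\quad(\beta_1^4,0),\quad\dots, \tag{8}$$

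which is unbounded for $\kappa>3+2\sqrt2$.

## 3 Convergence

The Lyapunov function of [12] depends on the scaling matrices and changes at every update. We work instead with

$$V_k=(y^k-x^*)^{\mathsf T}\big(\nabla f(y^k)-\nabla f(x^*)\big)=(e^k)^{\mathsf T}S^ke^k .$$

This is a continuous function of $y^k$ alone. It measures the squared error, since $\|e^k\|_\Sigma^2\le V_k\le\kappa\|e^k\|_\Sigma^2$.

**Theorem 1** *Consider a problem in $\mathcal P_\kappa$, and allow arbitrary positive definite matrices in Step 3. If $H^{k+1}=\dots=H^{k+m}=H$ with $\Sigma\preceq H\preceq\kappa\Sigma$, then*

$$V_{k+m}\le\beta_m^2\,V_k\qquad\text{and}\qquad\sum_{j=1}^mV_{k+j}\le\beta_1^2\,V_k . \tag{9}$$

*Proof.* We use the assumption only through the inequalities

$$\kappa^{-1}S^j\preceq H\preceq\kappa S^j,\qquad k\le j\le k+m. \tag{10}$$

Put $W_j=\|(H-S^j)e^j\|^2_{H^{-1}}$. With $w=(S^j)^{1/2}e^j$ and $T=(S^j)^{-1/2}H(S^j)^{-1/2}$, we obtain

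$$W_j=w^{\mathsf T}(T+T^{-1}-2I)\,w\le(\kappa+\kappa^{-1}-2)\|w\|^2=4\beta_1^2V_j . \tag{11}$$

Since $R_H$ is an isometry, Lemma 1 gives

$$W_j=\|(H+S^{j+1})e^{j+1}\|_{H^{-1}}^2=W_{j+1}+4V_{j+1},\qquad k\le j<k+m. \tag{12}$$

Summing (12) and using (11) proves the second inequality in (9). Together, (11) and (12) also give $W_j\ge(1+\beta_1^{-2})W_{j+1}=\rho^{-2}W_{j+1}$. Therefore

$$4V_{k+m}\le W_{k+m-1}\le\rho^{2(m-1)}W_k\le4\rho^{2(m-1)}\beta_1^2V_k=4\beta_m^2V_k .\qquad ◇$$

Identity (12) is a smooth version of the descent inequality in [12, Theorem 1], and $\rho$ is the usual contraction factor in a fixed metric [7]. Inequality (11) accounts for the update. The orbit (8) attains (9) with equality for $m=1$.

**Corollary 1** *A schedule of lower density $\delta$ is safe for $\mathcal P_\kappa$ if $K^\delta\rho<1$. The schedule with period $m$ is safe if $\beta_m\le1$. In both cases $y^k$ converges Q-superlinearly, or reaches $x^*$ in finitely many steps.*

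*Proof.* Theorem 1 gives $V_{k_n}\le(K^n\rho^{k_n})^2V_0$. If $K^\delta\rho<1$, it follows that $\liminf_nV_{k_n}=0$. Choose $r>0$ such that $\nabla^2f(x)\preceq2\nabla^2f(x')$ for all $x,x'$ in the ball $\|x-x^*\|_\Sigma\le r$, and take $n$ with $(1+\beta_1^2)V_{k_n}\le r^2$. By (9), all $y^j$ with $k_n\le j\le k_{n+1}$ lie in this ball. Thus (10) holds with $2$ in place of $\kappa$, and (9) improves to

$$V_j\le\tfrac18V_{k_n},\qquad k_n<j\le k_{n+1}.$$

The argument can be repeated with $n+1$, so $V_k\to0$.

For period $m$, this covers the case $\beta_m<1$. Now let $\beta_m=1$. We claim that (11) is strict at every update time $j$ with $e^j\ne0$. Otherwise $T$ has the eigenvalue $\kappa$ or $\kappa^{-1}$. If $Hv=\kappa S^jv$ with $v\neq0$, then $\|v\|_H^2=\kappa\|v\|_\Sigma^2$ and $\|v\|_{S^j}^2=\|v\|_\Sigma^2$. By continuity, the second equation forces $v^{\mathsf T}\nabla^2f\,v=\|v\|^2_\Sigma$ on the whole segment from $x^*$ to $y^j$. This contradicts the first equation, because $H=\nabla^2f(y^j)$. The eigenvalue $\kappa^{-1}$ is excluded in the same way.

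Consequently, the continuous map $y^{nm}\mapsto y^{(n+1)m}$ strictly decreases $V$ away from $x^*$. The sublevel sets of $V$ are compact, so $y^{nm}\to x^*$, and (9) gives $V_k\to0$.

In both cases, $H^k$ and $S^k$ tend to $\nabla^2f(x^*)$. Equation (4) yields the convergence of $x^k$ and $\lambda^k$, and (3) yields $\|e^{k+1}\|=o(\|e^k\|)$. ◇

The second inequality in (9) shows that only a limited number of iterates after an update can have a large error. A random update time is unlikely to hit one of them.

**Proposition 1** *Fix a problem in $\mathcal P_\kappa$ and an input. Let $0\in\mathcal U$, and let each $k\ge1$ belong to $\mathcal U$ independently with probability $p\in(0,1]$. If $p\beta_1^2<1$, then the iterates converge to the solution almost surely. For $\kappa\ge4$, the choice $p=4/\kappa$ is admissible.*

*Proof.* Condition on the history up to the update at $k_n$. Let $\tilde V_j$ be the value that $V_{k_n+j}$ would take without further updates. The conditional expectation of $V_{k_{n+1}}$ is

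$$\sum_{j\ge1}p(1-p)^{j-1}\tilde V_j\le p\beta_1^2\,V_{k_n}.$$

Hence $\sum_nV_{k_n}$ has finite expectation, and $V_{k_n}\to0$ almost surely. Convergence follows from (9) and (4). The last statement holds because $\beta_1^2<\kappa/4$. ◇

## 4 Divergence

### 4.1 Two scalar agents

The example of Section 2.3 gives a lower bound for arbitrary schedules.

**Theorem 2** *Let $\mathcal U$ have lower density $\delta>0$, and suppose that*

$$K^\delta\rho\,\sqrt{\delta^\delta(1-\delta)^{1-\delta}}>1. \tag{13}$$

*Then there is a problem in $\mathcal P_\kappa$ with two scalar agents and $C^\infty$ objectives on which $\|y^k\|\to\infty$ for a nonempty open set of starting points. Condition (13) holds whenever $\kappa\delta\ge15$.*

*Proof.* Condition (13) remains true for some $\kappa'<\kappa$. In view of Lemma 2, it suffices to construct a suitable model orbit for $\kappa'$, and we drop the prime.

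The square root in (13) is the supremum of $(\tan\varphi)^\delta\cos\varphi$ over $(0,\frac\pi2)$. Thus there is an open interval of angles with

$$(K\tan\varphi)^\delta\rho\cos\varphi>1. \tag{14}$$

In particular, $K\tan\varphi>1$. Start problem (6) at $(u,v)=(1,0)$. At time $k_n$, switch to $H=\kappa I$ if $n$ is even and to $H=I$ if $n$ is odd. Let $a_n$ be $|u^{k_n}|$ for even $n$ and $|v^{k_n}|$ for odd $n$.

By (7), for $k_n<k\le k_{n+1}$ the numbers $|u^k|$ and $|v^k|$ are, in some order,

$$a_n(\rho\cos\varphi)^{k-k_n}\qquad\text{and}\qquad a_n\,K\tan\varphi\,(\rho\cos\varphi)^{k-k_n}. \tag{15}$$

For $k=k_{n+1}$, the second number is $a_{n+1}$. Hence

$$a_n=(K\tan\varphi)^n(\rho\cos\varphi)^{k_n},$$

which tends to infinity by (14). Both numbers in (15) are at least $a_{n+1}/(K\tan\varphi)$. Therefore both components of $y^k$ tend to infinity in modulus, and the first assumption of Lemma 2 holds.

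Apart from $y_2^0=0$, each $|y_i^k|$ has the form $C\sin^s\!\varphi\,\cos^{k-s}\!\varphi$, where $C>0$ and $s$ do not depend on $\varphi$. For two different values of $k$, the quotient of such expressions is a nonconstant analytic function of $\varphi$. Thus, for all but countably many angles, neither agent visits a point twice. For such an angle the second assumption holds as well, and Lemma 2 applies.

For the last claim, raise the left side of (13) to the power $2/\delta$. We have $K^2\ge\kappa/4$, $\rho\ge e^{-2/(\kappa-1)}$, and $(1-\delta)^{(1-\delta)/\delta}\ge e^{-1}$. If $\kappa\delta\ge15$, then $(\kappa-1)\delta\ge14$, and the result is at least $\frac{15}{4}e^{-9/7}>1$. ◇

Corollary 1 and Theorem 2 match at both ends of the range of densities.

**Corollary 2**

1. *Updating in every iteration is safe for $\mathcal P_\kappa$ if and only if $\kappa\le3+2\sqrt2$.*
2. *A schedule is safe for all classes $\mathcal P_\kappa$, $\kappa>1$, if and only if its lower density is zero.*

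*Proof.* For $\delta=1$, condition (13) reads $\beta_1>1$, and Corollary 1 covers $\beta_1\le1$. For $\delta=0$ we have $K^\delta\rho<1$ for every $\kappa$. For $\delta>0$, Theorem 2 applies with $\kappa=15/\delta$. ◇

For example, updating at the square numbers gives global and superlinear convergence on every class $\mathcal P_\kappa$. This requires neither a merit function nor knowledge of $\kappa$.

### 4.2 A tapered delay line

Theorem 2 rules out periods up to a constant multiple of $\kappa$, whereas Corollary 1 requires a period of order $\kappa\ln\kappa$. The reason for this gap can be seen in (7). In every step, part of the error passes to an agent whose scaling matrix equals its curvature, and that part is removed. Only the part that arrives at the time of an update is amplified.

To close the gap, we send the error as a pulse around a ring of $m$ blocks, so that it reaches the amplifying block exactly at the update times. The scaling of that block must change by the factor $\kappa$. Most other blocks must keep a nearly constant scaling, or they would damp the pulse. An abrupt transition between the two regions would reflect the pulse, so we make it gradual. This idea is borrowed from tapered transmission lines [13], with $(H\pm S)y$ in the role of wave variables [6]. The remaining reflections are handled by a version of Herman's method [9], which bounds the growth of a matrix product through the extreme coefficient in a phase parameter.

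**Theorem 3** *Let $m\ge1$ and $\beta_m\ge5$. There is a problem in $\mathcal P_\kappa$ with two agents of dimension $4m$, whose objectives are $C^\infty$ and have Lipschitz continuous Hessians, on which Algorithm 1 with period $m$ diverges. More precisely, $\|y^k\|$ grows exponentially for a nonempty open set of starting points.*

*Proof.* Since $\pi\cosh^2(\pi/2)<19.8$, the inequality

$$\frac{4\beta_m}{\pi\cosh^2(\pi/2)}>1 \tag{16}$$

holds for $\kappa$, and hence for some $\kappa'<\kappa$. We construct a model orbit for $\kappa'$ and again drop the prime.

*Step 1: The quadratic problem.* Write a vector in $\mathbb C^{2m}$ as $m$ blocks $(u_j,v_j)$, with indices taken modulo $m$. In this proof, $S$, $\Sigma$, and $H$ denote matrices on $\mathbb C^{2m}$, and both agents use the same matrices. For $0\le j<m$, put

$$w_j=2\min\{j,m-j\}+1,\qquad\theta_j=\max\Big\{1,\frac{\sqrt\kappa}{w_j}\Big\},\qquad a_j=\frac{\theta_j}{\kappa}.$$

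Define four block diagonal matrices by the eigenvalues of their $j$-th blocks:

| Eigenvector | $S$ | $\Sigma$ | $H_+$ | $H_-$ |
|---|---|---|---|---|
| $(1,1)$ | $a_j$ | $a_j$ | $\theta_j$ | $1/\theta_j$ |
| $(1,-1)$ | $1/a_j$ | $1/\theta_j$ | $\theta_j$ | $1/\theta_j$ |

Since $1\le\theta_j\le\sqrt\kappa$, we have $a_j\le1/\theta_j\le\theta_j\le1/a_j$. The matrices $S$, $H_+$, and $H_-$ therefore lie between $\Sigma$ and $\kappa\Sigma$.

Let $\omega\in\mathbb C$ with $|\omega|=1$ be a parameter. Let $J$ be the unitary involution that maps each pair $(v_j,u_{j+1})$ to $(\omega^{-1}u_{j+1},\omega v_j)$. The problem is

$$\min_{x_1,x_2\in\mathbb C^{2m}}\ \tfrac12\|x_1\|_S^2+\tfrac12\|x_2\|_S^2\quad\text{s.t.}\quad x_1-Jx_2=0 .$$

Its constraint matrix has full row rank. We prescribe $H^{k+1}=H_+$ for $0\le k<m$ and $H^{k+1}=H_-$ for $m\le k<2m$, and extend this sequence with period $2m$. In particular, $H^0=H_-$.

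*Step 2: The recursion.* Let $H\in\{H_+,H_-\}$ have blocks $h_jI$. Every $z\in\mathbb C^{2m}$ can be written uniquely as $z=H\xi+\nu$ with $J\xi=\xi$ and $J\nu=-\nu$. Set $Q_Hz=H\xi-\nu$. The vector $(\xi,\xi)$ is feasible, and $(\nu,\nu)=A^{\mathsf T}\nu$. Hence the reflection in (5) maps $(z,z)$ to $(Q_Hz,Q_Hz)$.

We may therefore give both agents the same iterate, denoted by $y^k\in\mathbb C^{2m}$ from now on. With $z^k=(H^k+S)y^k$, recursion (5) reads

$$z^{k+1}=Q_{H^{k+1}}C_k\,z^k,\qquad C_k=(H^{k+1}-S)(H^k+S)^{-1}. \tag{17}$$

On the pair $(v_j,u_{j+1})$, the map $Q_H$ fixes $(h_j,\omega h_{j+1})$ and changes the sign of $(1,-\omega)$. Its matrix on this pair is thus

$$\frac1{h_j+h_{j+1}}\begin{pmatrix}h_j-h_{j+1}&2h_j\,\omega^{-1}\\2h_{j+1}\,\omega&h_{j+1}-h_j\end{pmatrix}.$$

Let $F_H$ be the coefficient of $\omega$ in $Q_H$. It sends coordinate $v_j$ to coordinate $u_{j+1}$ with weight $2h_{j+1}/(h_j+h_{j+1})$, and it has no other nonzero entries.

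The matrix $C_k$ does not depend on $\omega$. If the $j$-th blocks of $H^k$ and $H^{k+1}$ are $hI$ and $h'I$, then the entry of $C_k$ from $u_j$ to $v_j$ is

$$t_{k,j}=\frac12\left(\frac{h'-a_j}{h+a_j}+\frac{1-a_jh'}{1+a_jh}\right)\ \ge0 . \tag{18}$$

*Step 3: The front of the pulse.* Let $P(\omega)$ be the matrix that maps $z^0$ to $z^{2m}$. For $n\ge1$, the trace of $P(\omega)^n$ is a Laurent polynomial in $\omega$. Its coefficient of $\omega^{2mn}$ is

$$\operatorname{tr}\big(F_{H^{2mn}}C_{2mn-1}\cdots F_{H^1}C_0\big). \tag{19}$$

Every $F_H$ has its range in the $u$-coordinates. Hence (19) is the sum of the weights of the $m$ closed paths $u_j\to v_j\to u_{j+1}\to\cdots$, one for each initial block. By (18), all these weights are nonnegative.

Consider the first $2m$ steps of the path that starts at $u_0$. It is in block $0$ at the two update times. Since $\theta_0=\sqrt\kappa$ and $a_0=1/\sqrt\kappa$, these visits contribute

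$$t_{0,0}\,t_{m,0}=\frac{\kappa-1}{4}\cdot\frac{\kappa-1}{4\kappa}=\Big(\frac{\beta_1}{2}\Big)^2 .$$

Each block $j\ne0$ is visited once with $h=h'=\theta_j$ and once with $h=h'=1/\theta_j$. Both visits contribute

$$\tau_j=\frac12\left(\rho+\frac{\kappa-\theta_j^2}{\kappa+\theta_j^2}\right).$$

In each of the two laps, the entries of $F_H$ contribute

$$\prod_{j=0}^{m-1}\frac{2h_{j+1}}{h_j+h_{j+1}}=\prod_{j=0}^{m-1}\frac{2\sqrt{\theta_j\theta_{j+1}}}{\theta_j+\theta_{j+1}}=:\Gamma .$$

Thus (19) is at least $G^{2n}$, where

$$G=\frac{\beta_1}{2}\,\Gamma\prod_{j=1}^{m-1}\tau_j .$$

Let $\bar r$ be the maximum of the spectral radius of $P(\omega)$ over the unit circle. A coefficient of a Laurent polynomial is bounded by the maximum modulus of that polynomial on the unit circle. Therefore $G^{2n}\le2m\,\bar r^{\,n}$ for all $n$, and so $\bar r\ge G^2$.

*Step 4: The loss in the taper.* If $\theta_j=1$, then $\tau_j=\rho$. Otherwise $\tau_j=\frac12\big(\rho+\frac{w_j^2-1}{w_j^2+1}\big)$. In both cases $\tau_j\ge\rho/(1+w_j^{-2})$. Each odd number occurs at most twice among $w_1,\dots,w_{m-1}$, and all of these are at least $3$. The product formula $\cosh(\pi/2)=\prod_{l\ge0}\big(1+(2l+1)^{-2}\big)$ gives

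$$\prod_{j=1}^{m-1}\tau_j\ \ge\ \rho^{m-1}\prod_{l\ge1}\Big(1+\frac1{(2l+1)^2}\Big)^{-2}=\frac{4\rho^{m-1}}{\cosh^2(\pi/2)}.$$

Neighboring blocks have either the same value of $w$ or the values $2l+1$ and $2l+3$, and each $l\ge0$ occurs at most twice. In the second case, the ratio of the larger to the smaller $\theta$ is at most $(2l+3)/(2l+1)$. Since $2\sqrt s/(1+s)$ decreases for $s\ge1$, Wallis' product gives

$$\Gamma\ge\prod_{l\ge0}\frac{(2l+1)(2l+3)}{(2l+2)^2}=\frac2\pi .$$

Hence $G$ is at least the left side of (16), and $G>1$.

*Step 5: Exact Hessians.* Fix $\omega$ such that $P(\omega)$ has an eigenvalue $\zeta$ with $|\zeta|>1$, and let $z^0$ be a corresponding eigenvector. Then $y^{k+2m}=\zeta y^k$ for all $k$. No $y^k$ is zero, since otherwise all later iterates would vanish. Thus the orbit grows exponentially.

For $n\ge n'$ and $0\le l,l'<2m$, the distance between $\zeta^ny^l$ and $\zeta^{n'}y^{l'}$ is $|\zeta|^{n'}\|\zeta^{n-n'}y^l-y^{l'}\|$. The last norm tends to infinity with $n-n'$, so its nonzero values have a positive minimum. Distinct points of the orbit are therefore uniformly separated.

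It remains to check the second assumption of Lemma 2. The matrix $H_+$ is required at the points $\zeta^ny^0$, and $H_-$ is required at the points $\zeta^ny^m$. A conflict would imply $y^m=cy^0$ for some $c\in\mathbb C\setminus\{0\}$. Put

$$T_\pm=(H_\pm+S)^{-1}Q_{H_\pm}(H_\pm-S).$$

Since $T_+^my^0=y^m$ and $T_-^my^m=\zeta y^0$, the numbers $c$ and $\zeta/c$ would be eigenvalues of $T_+^m$ and $T_-^m$, respectively. By Theorem 1, the iteration with either constant matrix converges, so both numbers would have modulus below one. This contradicts $|\zeta|>1$. Lemma 2 now completes the proof. ◇

**Corollary 3** *Define*

$$m_-(\kappa)=\frac{\ln(K/5)}{\ln(1/\rho)}\qquad\text{and}\qquad m_+(\kappa)=\frac{\ln K}{\ln(1/\rho)} .$$

*Every period $m\ge m_+(\kappa)$ is safe for $\mathcal P_\kappa$, and no period $m\le m_-(\kappa)$ is safe. Moreover, $m_+-m_-<0.81\,\kappa$, and*

$$m_\pm(\kappa)=\frac\kappa4\ln\kappa+\mathbf O(\kappa)\qquad\text{as }\kappa\to\infty .$$

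*Proof.* The two conditions on $m$ are equivalent to $\beta_m\le1$ and $\beta_m\ge5$, so Corollary 1 and Theorem 3 apply. The estimates follow from $2/\kappa\le\ln(1/\rho)=2/\kappa+\mathbf O(\kappa^{-3})$ and $\ln K=\frac12\ln\kappa+\mathbf O(1)$. ◇

For $\kappa=10^4$, every period up to $11\,513$ can fail, and every period from $19\,561$ on is safe. By Proposition 1, random updates with mean spacing $2\,500$ converge almost surely on each fixed problem of this class.

**Remark 2** Replacing $f$ by $s^2f(\cdot/s)$ in Theorem 3 multiplies the orbit by $s$ and divides the Lipschitz constant of the Hessian by $s$. Corollary 3 therefore remains true if any fixed positive bound on that constant is added to the definition of $\mathcal P_\kappa$. ◇

## 5 Updates controlled by a merit function

The policy of [12, Section 4.2] chooses the update times online, using

$$\Phi(y)=f(y)+\bar\lambda\,\|Ay-b\|_1$$

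and a tolerance $\hat\epsilon>0$ of the order of the machine precision or solver accuracy. We take the version that updates in the first iteration. After that, an update is made whenever $\Phi(y^k)$ lies at least $\hat\epsilon$ below its value at the previous update.

For $\kappa<3+2\sqrt2$, Theorem 1 gives $V_k\le\beta_1^{2k}V_0$ with $\beta_1<1$, whatever the update times are. Above this threshold, the policy has no iteration bound on $\mathcal P_\kappa$ that is independent of $\hat\epsilon$.

**Theorem 4** *Let $\kappa>3+2\sqrt2$, $\bar\lambda>0$, and $0<\hat\epsilon<\frac12$. There are a problem in $\mathcal P_\kappa$ with four scalar agents and $C^\infty$ objectives, for which $\Phi$ is an exact penalty function, and a starting point with $\Phi(y^0)-\min\Phi\le1+2\bar\lambda$, such that exact Hessian updates under the above policy give*

$$V_k\ge\tfrac12V_0>0\qquad\text{for all }k\le\frac1{4\hat\epsilon}.$$

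*Proof.* Choose $\kappa'\in(1,3+2\sqrt2)$ such that $\beta=(\kappa'-1)/(2\sqrt{\kappa'})$ satisfies $\beta^2=1-2\hat\epsilon$. Take two independent copies of (6) with parameter $\kappa'$ and $\varphi=\frac\pi2$, and write their constraints as $x_1-x_2=0$ and $x_3-x_4=0$.

In both copies, alternate between $\kappa'I$ and $I$ in every iteration. Start the first copy at $(u,v)=(1,0)$ with $H^1=\kappa'I$, and the second at $(u,v)=(0,1)$ with $H^1=I$. By (7), at time $k$ one copy is at $(\pm\beta^k,0)$ and the other is at $(0,\pm\beta^k)$.

Each agent visits distinct nonzero points at the times of one parity and the origin at the times of the other parity. Lemma 2 therefore applies to the finite orbit with $k\le1/(4\hat\epsilon)+1$. The resulting objective has its unconstrained minimum $0$ at the feasible point $0$, so $\Phi$ is exact. Along the orbit,

$$V_k=2\beta^{2k},\qquad\Phi(y^k)=\beta^{2k}+\bar\lambda\Big(1+\frac1{\sqrt{\kappa'}}\Big)\beta^k .$$

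For $k\le1/(4\hat\epsilon)$, Bernoulli's inequality gives $\beta^{2k}\ge\frac12$. Hence

$$\Phi(y^k)-\Phi(y^{k+1})\ge2\hat\epsilon\,\beta^{2k}\ge\hat\epsilon .$$

The policy accepts every one of these updates and thus generates the orbit. ◇

For $\kappa=6$ and $\hat\epsilon=10^{-12}$, the safeguarded method can therefore need more than $2.5\cdot10^{11}$ iterations, in exact arithmetic, to halve $V$. By Theorem 1, keeping the first Hessian achieves this within three iterations. The problem in Theorem 4 depends on $\hat\epsilon$, and the construction does not bound the Lipschitz constant of its Hessian uniformly in $\hat\epsilon$.

## 6 Conclusions

For smooth, strongly convex problems, the global convergence of full-step ALADIN extends to exact Hessian updates in every iteration precisely when $\kappa\le3+2\sqrt2$. Beyond this value, Corollary 1 and Theorem 3 locate the critical update period at $\frac\kappa4\ln\kappa+\mathbf O(\kappa)$, while random update times avoid the logarithm. If $\kappa$ is unknown, the safe predetermined schedules are exactly those of lower density zero. A merit function test with a fixed tolerance $\hat\epsilon$ can stall for a number of iterations proportional to $1/\hat\epsilon$.

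Two questions are not settled here. The first is the exact threshold for $m\ge2$, which lies between $\beta_m=1$ and $\beta_m=5$. The second is whether the logarithm is necessary in bounded dimension, where Theorem 2 gives only a lower bound of order $\kappa$.
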